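# Quantitative Distinguishability in Non-Markovian Decision Processes without the Product Automaton

Claude

*Autonomous unpublished manuscript*

## Abstract

Regular Decision Processes (RDPs) describe environments whose memory of the past is a finite automaton. Murjani and Patel showed that a behaviour policy fails to distinguish two RDPs exactly when their *blame language* has probability zero, and they decided this in time linear in the product of the automata. We compute the probability itself, to relative error, without building the product. We first prove that it is a squared Euclidean distance between two vectors, each determined by one candidate. For candidates with $n$ states in total and a finite-state policy of size $|\pi|$, we then approximate it within a factor $1\pm\varepsilon$ in time $(n|\pi|T^{3/2}/\varepsilon)^{1+o(1)}$ at horizon $T$. For episodic RDPs the time is $(n^{4/3}|\pi|\varepsilon^{-2/3})^{1+o(1)}$, whatever the horizon. The same bounds hold for the Hellinger distance, which governs the amount of data required. Equivalence is decided, and the Bayes error at any corpus size is approximated, in time near-linear in $n|\pi|$. Under the Strong Exponential Time Hypothesis, the near-linear dependence on $n|\pi|$ is optimal for deciding equivalence and for relative approximation, while exact evaluation does require product time.

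## 1 Introduction

In a Regular Decision Process (Brafman and De Giacomo, 2019), a finite automaton reads the actions and observations seen so far, and its state determines the law of the next observation. Offline learning guarantees for this class assume that the behaviour policy produces informative data (Cipollone et al., 2023). Murjani and Patel (2026) characterized when it does so for a stated pair of candidates. The candidates are $\pi$-equivalent if and only if the policy almost surely never takes an action on which their current emission rows differ. Their procedure PEC tests this in time $O(|Q||Q'||A||O|)$, multiplied by the number of policy states when the action support depends on history.

Two difficulties remain. The first is size. Candidates that each record twenty bits of the history, but different bits, have about $10^6$ states apiece and about $10^{12}$ state pairs. The second is that the verdict is binary. A pair that needs ten episodes and a pair that needs $2^{100}$ are both reported as distinguishable. Simulation takes exponential time to measure an exponentially rare disagreement, and dynamic programming again runs over the product.

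We address both difficulties together. Call the probability of a disagreement within $T$ steps the *blame mass*. For an arbitrary policy it is a squared Euclidean distance between the candidates, and the earlier characterization is the case of distance zero (Theorem 4). A weighted set of state pairs can therefore be read as a graph on the *union* of the two state sets, and the mass it will go on to produce is a Laplacian quadratic form of that graph. Such a form can be preserved by a much sparser graph, even when its argument is unknown.

A spanning forest preserves whether the form vanishes, which gives a near-linear decision procedure (Corollary 5). A degree-preserving random sketch preserves its value, which gives our main result (Theorem 6): the blame mass and the Hellinger distance can be approximated to relative error in time almost linear in $|Q|+|Q'|$. For episodic candidates of comparable size and fixed accuracy, this costs polynomially less, at every horizon, than the bound of PEC for deciding whether the mass is zero. We also approximate the total variation distance, the expected information gain and the Bayes error (§6), and we prove conditional lower bounds (§7).

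## 2 Related Work

**Equivalence of automata.** Hopcroft and Karp (1971) test unrestricted equivalence of deterministic automata with a union–find structure. Larrauri and Bloem (2022) bound the length of distinguishing sequences for Mealy machines under regular input restrictions. Corollary 5 adapts these ideas, and we include it as the qualitative case of our method. Our lower bounds follow the pattern of fine-grained reductions to automata intersection (de Oliveira Oliveira and Wehar, 2020).

**Distances between probabilistic models.** Cortes et al. (2007) compute the Hellinger distance between unambiguous probabilistic automata through their product. Feng et al. (2024) approximate the total variation distance between Markov chains on a shared state space, which for two RDPs is again the product. Linear time is known for product distributions (Anand et al., 2026). Closest in outline is the work of Bhattacharyya et al. (2026), who alternately extend and resample a weighted set of prefixes. Using Lewis weights, they approximate total variation in polynomial time for mixtures and structured circuits. We use the same alternation, with the aim of running faster than the product construction.

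**Sketching.** Given Theorem 4, sequential random projections (Ahle et al., 2020; Ma and Solomonik, 2022) offer another way around the product. They carry on the order of $T/\varepsilon^2$ numbers per state, whereas Theorem 6 carries about $\sqrt T/\varepsilon$. The saving comes from sketches that preserve one fixed quadratic form (Andoni et al., 2016), in the graphical version of Chu et al. (2018). Lemma 7 is their construction, extended to arbitrary weights and stated in a second-moment form that can be iterated. Section 6 draws on sparsification by spanners (Kapralov and Panigrahy, 2012) and on the Fourier representation of the minimum used by Vedaldi and Zisserman (2012).

## 3 Preliminaries

### 3.1 Regular decision processes and controllers

Let $A$ and $O$ be finite sets of actions and observations, and let $\mathcal H_T=(A\times O)^T$.

**Definition 1 (RDP).** An RDP $M=(Q,q_0,\delta,e)$ has a finite state set $Q$, an initial state $q_0$, transitions $\delta:Q\times A\times O\to Q$, and emission rows $e(q,a)\in\Delta(O)$. It is *episodic* with horizon $T$ if $Q$ splits into layers $Q_0\ni q_0,Q_1,\dots,Q_T$ such that $\delta$ sends $Q_t$ into $Q_{t+1}$ for $t<T$.

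Given candidates $M$ and $M'$, put $V=Q\sqcup Q'$ and $n=|V|$. We regard $\delta$ and $e$ as defined on all of $V$, and write $u_{ao}=\delta(u,a,o)$. If the history $h=(a_1,o_1)\cdots(a_T,o_T)$ leads from $u=u_1$ through $u_2,u_3,\dots$, its likelihood is $L_u(h)=\prod_t e(u_t,a_t)(o_t)$.

A policy $\pi$ maps histories to distributions on $A$, and $\Pi(h)=\prod_t\pi(h_{<t})(a_t)$. The two path measures are $P=\Pi L_{q_0}$ and $P'=\Pi L_{q_0'}$. The candidates are *$\pi$-equivalent* if $P=P'$ on histories of every length.

**Definition 2 (Controller).** A controller has a finite state set $Q_\pi$ with initial state $c_0$, action laws $\pi(c)\in\Delta(A)$, and memory updates $\tau(c,a,o)\in\Delta(Q_\pi)$. A *move* is a tuple $(c,a,o,c')$ whose weight $\theta=\pi(c)(a)\,\tau(c,a,o)(c')$ is positive. We write $|\pi|$ for the number of moves and set $N=n|\pi|$.

Started in $c$, a controller induces a policy whose history probability satisfies
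$$\Pi_c((a,o)h)=\sum_{c'}\theta(c,a,o,c')\,\Pi_{c'}(h).$$
A memoryless policy has $|\pi|\le|A||O|$, and deterministic memory gives $|\pi|\le|Q_\pi||A||O|$. Random memory also covers hidden mixtures of policies.

Our algorithms take the policy as a controller. Running times count arithmetic operations, including elementary functions and the reading of leading binary digits, and $\tilde O$ hides powers of $\log(NT/\varepsilon)$.

### 3.2 Three measures of separation

A step of a history is *disagreeing* if the candidates are in states $q,q'$ and the action $a$ taken has $e(q,a)\ne e(q',a)$.

**Definition 3 (Blame mass).** The blame mass $b_T$ is the $P$-probability that one of the first $T$ steps is disagreeing.

This is the probability of the blame language of Murjani and Patel (2026) at horizon $T$. We also use the total variation and squared Hellinger distances
$$\mathrm{TV}_T=\tfrac12\sum_{h\in\mathcal H_T}|P(h)-P'(h)|,\qquad \mathrm{Hel}_T=\tfrac12\sum_{h\in\mathcal H_T}\Big(\sqrt{P(h)}-\sqrt{P'(h)}\Big)^2.$$
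For any two distributions, $\mathrm{TV}^2/2\le\mathrm{Hel}\le\mathrm{TV}$.

With equal prior weights and $r$ independent episodes of length $T$, the best test errs with probability $\mathrm{err}_r=\frac12\sum\min(P^{\otimes r},P'^{\otimes r})$. The classical bounds
$$\tfrac14(1-\mathrm{Hel}_T)^{2r}\le\mathrm{err}_r\le\tfrac12(1-\mathrm{Hel}_T)^r$$
show that $\Theta(1/\mathrm{Hel}_T)$ episodes are necessary and sufficient for error $1/8$. Estimating the required corpus size thus calls for relative accuracy.

## 4 Policy-Relative Distance

### 4.1 The characterization

**Theorem 4 (Euclidean characterization).** *Fix an arbitrary policy $\pi$ and a finite horizon $T$. There are maps $\Phi$ and $\Psi$ from the set of all RDPs into a Hilbert space such that, for every pair $M,M'$,*
$$b_T=\|\Phi(M)-\Phi(M')\|^2,\qquad \mathrm{Hel}_T=\|\Psi(M)-\Psi(M')\|^2.$$
*If any two unequal rows $e(q,a)$ and $e(q',a)$ have total variation distance at least $\gamma$, then*
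$$\gamma\,b_T\le\mathrm{TV}_T\le b_T,\qquad \tfrac12\gamma^2\,b_T\le\mathrm{Hel}_T\le b_T.$$

*Proof.* Let $\mathrm{rows}_M(h)$ be the sequence of emission rows that $M$ consults along $h$. Writing $\mathbf 1_x$ for orthonormal vectors, define
$$\Phi(M)=\sum_{h\in\mathcal H_T}\sqrt{P(h)/2}\;\mathbf 1_{(h,\,\mathrm{rows}_M(h))},\qquad \Psi(M)=\sum_{h\in\mathcal H_T}\sqrt{P(h)/2}\;\mathbf 1_h.$$
The identity for $\Psi$ is the definition of $\mathrm{Hel}_T$. The two row sequences coincide exactly when $h$ has no disagreeing step, and in that case $P(h)=P'(h)$. Hence $2\langle\Phi(M),\Phi(M')\rangle=1-b_T$. Both vectors have squared norm $1/2$, which gives the identity for $\Phi$.

The path measures agree on a set of mass $1-b_T$, so $\mathrm{Hel}_T\le\mathrm{TV}_T\le b_T$. For the lower bounds, truncate each history just after its first disagreeing step, which cannot increase either distance. The prefix and the action of that step have the same probability under both candidates, and these probabilities sum to $b_T$. Each contributes its probability times the distance between two unequal rows. That distance is at least $\gamma$ for TV and at least $\gamma^2/2$ for Hel. ∎

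Since there are finitely many rows, we may take $\gamma>0$. The candidates are therefore $\pi$-equivalent exactly when $b_T=0$ for all $T$, which recovers the measure-zero characterization.

For a controller, let $D_s(c,u,v)$ denote either $b_s$ or $\mathrm{Hel}_s$ when the controller starts in $c$ and the two models start in $u,v\in V$. Put
$$\kappa(u,v,a,o)=\begin{cases}\mathbf 1[e(u,a)=e(v,a)]\;e(u,a)(o)&\text{for the blame mass,}\\ \sqrt{e(u,a)(o)\,e(v,a)(o)}&\text{for Hel.}\end{cases}$$
Then $1-D_s(c,u,v)$ is the sum over $h\in\mathcal H_s$ of $\Pi_c(h)$ times the product of the factors $\kappa$ along $h$. We have $D_0=0$, and splitting off the first step gives
$$D_s(c,u,v)=D_1(c,u,v)+\sum_{\text{moves }(c,a,o,c')}\theta\,\kappa\;D_{s-1}(c',u_{ao},v_{ao}).\tag{1}$$
The term $D_1(c,u,v)$ and all the coefficients take time proportional to the number of moves from $c$. By Theorem 4, for every $s$ and $c$ there is a map $\varphi_{s,c}$ from $V$ to a Euclidean space with
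$$D_s(c,u,v)=\|\varphi_{s,c}(u)-\varphi_{s,c}(v)\|^2.\tag{2}$$
The algorithms below never compute this map.

### 4.2 A near-linear decision procedure

**Corollary 5 (Decision procedure).** *For a controller, $\pi$-equivalence is decidable deterministically in time $O(N\alpha(n))$, where $\alpha$ is the inverse Ackermann function. If it fails, the procedure returns a witness of minimum depth, and the shortest separating history has length at most $|Q_\pi|(n-1)$.*

*Proof.* Take $D=b$. Keep one union–find structure on $V$ for each $c$, and a first-in first-out queue that initially holds $(c_0,q_0,q_0')$ at depth $0$. A dequeued triple $(c,u,v)$ is skipped if $u$ and $v$ are already joined in the structure of $c$. Otherwise it is *examined*. We join $u$ and $v$, and we return the triple if $D_1(c,u,v)>0$. If not, we enqueue its successors with positive coefficient in (1). An empty queue means equivalence. At most $n-1$ triples are examined for each $c$, which gives the running time.

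Let $\ell(x)=\min\{s:D_s(x)>0\}$, possibly infinite, and let $\ell^*$ be its value at the initial triple. By Theorem 4, $\ell^*$ is the length of the shortest separating history. By (1), a triple $x$ enqueued at depth $j$ satisfies $j+\ell(x)\ge\ell^*$. Hence nothing is returned at depth below $\ell^*-1$, and nothing at all if $\ell^*=\infty$.

Suppose $\ell^*<\infty$, and call $x$ *tight* if $j+\ell(x)=\ell^*$. If a tight triple $x$ is skipped, its two states are linked by a path of examined triples with the same $c$ and depth at most $j$. By (2), some triple $y$ on that path has $\ell(y)\le\ell(x)$. This forces $y$ to be tight and of depth $j$. By (1), an examined tight triple with $\ell>1$ has a tight successor. By induction, a triple is examined at each depth $0,\dots,\ell^*-1$, and the procedure returns at the last of these. Counting examined triples bounds $\ell^*$. ∎

Only the support of the policy matters here, so Corollary 5 covers every policy that PEC covers. It replaces the factor $|Q||Q'|$ by $(|Q|+|Q'|)\,\alpha(n)$.

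## 5 Approximating the Blame Mass

**Theorem 6 (Approximation without the product).** *Let $D$ be $b_T$ or $\mathrm{Hel}_T$, and let $0<\varepsilon<1$. A randomized algorithm returns $S$ with $|S-D|\le\varepsilon D$, with probability at least $3/4$, in expected time*

1. *$\big(N\,T^{3/2}/\varepsilon\big)^{1+o(1)}$ for arbitrary RDPs;*
2. *$\big(|\pi|\,n^{4/3}\varepsilon^{-2/3}\big)^{1+o(1)}$ for episodic RDPs with horizon $T$, whatever the value of $T$.*

Neither bound depends on $D$, on $\gamma$, or on the smallest emission probability. The median of independent runs reduces the failure probability exponentially. Evaluating (1) exactly costs $O(|Q||Q'||\pi|T)$, so the first bound replaces a factor $\min(|Q|,|Q'|)$ by about $\sqrt T/\varepsilon$.

### 5.1 Thinning a graph of state pairs

A weighted graph $G$ is a list of edges $(u,v,w)$ with $w>0$. For a map $\varphi$ from its vertices to a Euclidean space, its *energy* is
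$$\mathcal E_\varphi(G)=\sum_{(u,v,w)\in G}w\,\|\varphi(u)-\varphi(v)\|^2.$$

**Lemma 7 (Thinning).** *Let $G$ have $n$ vertices and $m$ edges of arbitrary positive weights. Let $K\ge2$ and $\Lambda\ge\max(m,n,K)$. A randomized procedure $\mathrm{Thin}(G,K)$ runs in expected time $(m+n)\Lambda^{o(1)}$ and returns a graph $\tilde G$ on the same vertices with at most $nK\Lambda^{o(1)}$ edges. For every fixed $\varphi$, the energies $Z=\mathcal E_\varphi(G)$ and $\tilde Z=\mathcal E_\varphi(\tilde G)$ satisfy*
$$|\mathbb E\tilde Z-Z|\le Z/K^2,\qquad \mathbb E(\tilde Z-Z)^2\le Z^2/K^2.$$

Appendix S1 gives the proof. The variance falls as the square of the number of edges kept per vertex, and this is the source of both exponents in Theorem 6.

### 5.2 The procedure

**Algorithm 1.** The state consists of a number $S$ and a graph $G_c$ on $V$ for each $c\in Q_\pi$.

1. Set $S=0$. Give $G_{c_0}$ the single edge $(q_0,q_0',1)$, and leave the other graphs empty.
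2. For $t=1,\dots,T$:
   - *Expand.* For each $c$ and each edge $(u,v,w)$ of $G_c$, add $wD_1(c,u,v)$ to $S$. For each move $(c,a,o,c')$, place the edge $(u_{ao},v_{ao},w\theta\kappa)$ in a new graph $G'_{c'}$.
   - *Merge.* In each $G'_c$, delete loops and edges of weight zero, and combine parallel edges by adding their weights.
   - *Thin.* Set $G_c=\mathrm{Thin}(G'_c,K)$ for each $c$.
3. Return $S$.

*Proof of Theorem 6.* We allow thinning to be omitted at a predetermined set of steps, where we set $G_c=G'_c$. Suppose that at most $J\ge1$ steps are thinned, and take $K=6\sqrt J/\varepsilon$. After step $t$, define
$$Y_t=S+\sum_c\ \sum_{(u,v,w)\in G_c}w\,D_{T-t}(c,u,v).$$
Then $Y_0=D$, and $Y_T$ is the output. Expansion preserves this quantity by (1). By (2), the inner sum is the energy of $G_c$ under the fixed map $\varphi_{T-t,c}$, so merging preserves it too.

Just before thinning, these energies sum to at most $Y_{t-1}$. Lemma 7 and the triangle inequality in $L^2$ give, conditionally on the past,
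$$\big|\mathbb E[Y_t-Y_{t-1}]\big|\le Y_{t-1}/K^2,\qquad \mathbb E(Y_t-Y_{t-1})^2\le Y_{t-1}^2/K^2.$$
A thinned step therefore multiplies $\mathbb EY$ by at least $1-K^{-2}$ and $\mathbb EY^2$ by at most $1+3K^{-2}$. With $x=J/K^2=\varepsilon^2/36$,
$$\mathbb E(Y_T-D)^2\le\big(e^{3x}-2(1-x)+1\big)D^2\le 8xD^2=\tfrac29\varepsilon^2D^2.\tag{3}$$
If $D>0$, Markov's inequality gives the stated accuracy. If $D=0$, the output is zero almost surely.

For the running time take $\Lambda=N^2K$, which is admissible because a merged graph has at most $n^2$ edges. In case 1 we thin at every step, so $J=T$. Each $G_c$ has at most $nK\Lambda^{o(1)}$ edges, and an expansion creates at most $NK\Lambda^{o(1)}$ edges in all. Merging them by sorting and thinning them takes expected time $NK\Lambda^{o(1)}$. Summing over the $T$ steps gives the first bound.

In case 2, the graphs after step $t$ live on the layer $Q_t\sqcup Q_t'$, of size $n_t$, and we run Thin on that vertex set. Put $W=n^{1/3}\varepsilon^{-2/3}$, and thin only when $n_t>W$. If $W\ge n$, no step is thinned and the output is exact. Otherwise at most $J=n/W$ steps are thinned, and $K=6\sqrt{n/W}/\varepsilon=6W$.

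An unthinned graph has at most $n_t^2\le n_tW$ edges, and a thinned one has at most $n_tW\Lambda^{o(1)}$, where now $\Lambda=6N^2W$. The total expected time is $\sum_t|\pi|\,n_tW\Lambda^{o(1)}=|\pi|\,nW\Lambda^{o(1)}$, which is the second bound. ∎

**Remark 8 (Precision).** If the inputs are rationals that fit in a machine word, Theorem 6 also holds on a word RAM. The blame term $D_1$ is a sum of action probabilities. The Hellinger term can be evaluated from $(\sqrt p-\sqrt{p'})^2=(p-p')^2/(\sqrt p+\sqrt{p'})^2$, with $p-p'$ computed exactly. No other subtraction of rounded numbers is needed. Floating-point numbers with $O(\log(NT/\varepsilon))$-bit mantissas thus perturb $S$ and all weights, and hence $Y_t$, by a factor within $1\pm\varepsilon^2/(1000T)$ per step. This raises the constant $2/9$ in (3) to less than $1/4$.

## 6 The Bayes Error at Every Corpus Size

Total variation depends on the likelihood ratio accumulated along a history, so recursion (1) does not apply to it. Its exact computation is #P-hard already for product distributions (Bhattacharyya et al., 2023). The same ratio determines the expected information gain of one episode, which Murjani and Patel use to rank experiments and evaluate by enumeration. At equal prior weights the gain is $I_T=\sum_{h\in\mathcal H_T}j(P(h),P'(h))$, where
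$$j(p,p')=\frac p2\ln\frac{2p}{p+p'}+\frac{p'}2\ln\frac{2p'}{p+p'}.$$

**Theorem 9 (Information gain and Bayes error).** *With probability at least $3/4$, one can compute*

1. *$\mathrm{TV}_T$ and $I_T$ within a factor $1\pm\varepsilon$, in time $\tilde O(NT^2/\varepsilon^2)$;*
2. *$\mathrm{err}_r$ within $\pm\varepsilon$, for any given corpus size $r$, in time $\tilde O(NT^2/\varepsilon^6)+O(\varepsilon^{-2}\log r)$.*

The corpus in the second part may be exponentially large. The proof, in Appendix S2, lets each edge carry two likelihoods and uses spanners to find the edges that must not be resampled.

## 7 Lower Bounds

Our bounds avoid the product of the two candidates, but they retain a product with the policy and they allow an error. Neither concession can be removed if the Strong Exponential Time Hypothesis (SETH) holds for randomized algorithms.

**Theorem 10 (Optimality).** *Assume SETH and fix $\eta>0$. Consider instances with $|A|=2$, $|O|\le3$, at most $s$ states in each candidate and in the controller, deterministic controller memory, and $T=O(\log^2s)$. On a word RAM:*

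1. *Deciding $\pi$-equivalence, or approximating $b_T$ within any factor, is impossible in time $O(s^{2-\eta})$, even if $M'$ has one state.*
2. *Computing $b_T$ exactly is impossible in time $O(s^{2-\eta})$, even under the uniform policy.*
3. *Computing $b_T$ exactly under a general controller is impossible in time $O(s^{3-\eta})$.*

*The same holds for $\mathrm{Hel}_T$ and $\mathrm{TV}_T$.*

Appendix S3 gives the reductions. On these instances, approximation at fixed $\varepsilon$ therefore has exponent exactly $1$ under the uniform policy and exactly $2$ under a controller. Exact evaluation of $b_T$ has exponents $2$ and $3$.

## 8 Limitations

For automata with cycles, the approximation time grows polynomially with the horizon. At infinite horizon we decide whether the blame mass vanishes but do not approximate it. The approximations are randomized, and we do not claim that the exponents of $T$ and $\varepsilon$, or the exponent $4/3$, are optimal. The algorithms have not been implemented, and the $o(1)$ terms may be significant at practical sizes. All results concern a stated pair of candidates with finitely many observations.

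## 9 Conclusion

The probability whose vanishing characterizes $\pi$-equivalence is a squared Euclidean distance between the candidates. This allows the search frontier to be kept as a sparse graph on the union of their state sets. The blame mass, the required corpus size and the Bayes error can then be approximated in time almost linear in $(|Q|+|Q'|)|\pi|$, with overhead polynomial in the horizon and the accuracy. Whether the infinite-horizon blame mass admits a subquadratic relative approximation is left open.

# Supplementary Materials

## S1 Proof of Lemma 7

### S1.1 Cycles with small alternating sums

We use three known results about an unweighted graph $F$ with $\nu$ non-isolated vertices and $\mu$ edges.

- **Expander decomposition** (Chuzhoy et al., 2020). In deterministic time $\mu^{1+o(1)}$, the vertices can be partitioned so that at most half the edges run between parts and each part induces a graph of conductance at least $\mu^{-o(1)}$.
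- **Short cycle decomposition** (Liu et al., 2019, Theorem 1.2). In time $\mu\nu^{o(1)}$, one finds with high probability edge-disjoint cycles of length $\nu^{o(1)}$ that cover all but $O(\nu)$ edges. The output can be checked in linear time, so repetition gives certain success in the same expected time.
- **Cheeger's inequality.** If $F$ has conductance at least $\chi$ and $\bar\varphi$ is the degree-weighted mean of $\varphi$, then $\sum_u\deg(u)\|\varphi(u)-\bar\varphi\|^2\le2\chi^{-2}\mathcal E_\varphi(F)$. The vector form follows by summing over coordinates.

For an even cycle $C$, let $a_C$ be the sum of $\|\varphi(u)-\varphi(v)\|^2$ over its edges, taken with alternating signs. The next lemma is the argument of Chu et al. (2018).

**Lemma 11.** *Let $F$ be simple, with $\mu\le\Lambda^{O(1)}$, and let $K_1\ge1$. In expected time $\mu\Lambda^{o(1)}$, one can find edge-disjoint even cycles that cover all but $\nu K_1\Lambda^{o(1)}$ edges and satisfy $\sum_Ca_C^2\le\mathcal E_\varphi(F)^2/K_1^2$ for every $\varphi$.*

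*Proof.* Apply the expander decomposition, and repeat it on the edges that run between parts. This partitions the edges into graphs $X$ of conductance at least $\chi=\Lambda^{-o(1)}$, with each vertex in $O(\log\Lambda)$ of them. Let $k=\Lambda^{o(1)}$ bound the cycle lengths in the second result, and set $\Delta=\sqrt{8k}\,K_1/\chi^2$.

In each $X$, let $U$ be the set of vertices of degree at least $\Delta$. Leave uncovered the edges with an endpoint outside $U$, of which there are at most $\Delta|V(X)|$. Split the others into $O(\log\Lambda)$ bipartite graphs according to the first bit at which the binary names of their endpoints differ. Decompose each of these into short cycles, which are necessarily even. The bounds on time and on uncovered edges follow.

Put $y_u=\varphi(u)-\bar\varphi$, with the mean taken in $X$. The terms $\|y_u\|^2$ cancel in an alternating sum, so $a_C=2\sum_{uv\in C}\pm\langle y_u,y_v\rangle$. By Cauchy–Schwarz,
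$$a_C^2\le4k\sum_{uv\in C}\|y_u\|^2\|y_v\|^2.$$
Since $F$ is simple, each pair of vertices of $U$ occurs as a cycle edge at most once. Cheeger's inequality now gives
$$\sum_{C\subseteq X}a_C^2\le2k\Big(\sum_{u\in U}\|y_u\|^2\Big)^2\le2k\Big(\frac{2\mathcal E_\varphi(X)}{\chi^2\Delta}\Big)^2=\frac{\mathcal E_\varphi(X)^2}{K_1^2}.$$
Finally, $\sum_X\mathcal E_\varphi(X)^2\le\mathcal E_\varphi(F)^2$. ∎

### S1.2 The thinning procedure

The weights in Algorithm 1 can span an exponential range. The first two stages deal with this, the second by the contraction idea of Benczúr and Karger (2015). Put $\eta=1/(3K^2)$.

**Rounding.** Keep the leading $\lceil\log_2(1/\eta)\rceil+1$ binary digits of each weight, and split the edge into parallel edges whose weights are powers of two. The result has $m_1=O(m\log K)$ edges and energy $Z_1\in[(1-\eta)Z,Z]$.

**Relocation.** Let $B=\lceil\log_2(4nm_1/\eta^2)\rceil$. Let $G_{\ge j}$ consist of all $n$ vertices and the rounded edges of weight at least $2^j$. Move both endpoints of each edge of weight $2^j$ to fixed representatives of their components in $G_{\ge j+B}$, and delete the resulting loops. One union–find pass over the sorted edges does this.

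An endpoint $u$ is joined to its representative $\bar u$ by fewer than $n$ edges of weight at least $2^{j+B}$. By Cauchy–Schwarz, $\|\varphi(u)-\varphi(\bar u)\|^2\le n2^{-j-B}Z_1$. Consider the vector with one block $\sqrt w\,(\varphi(u)-\varphi(v))$ for each edge. It has squared norm $Z_1$, and relocation changes it by a vector of squared norm at most $4nm_12^{-B}Z_1\le\eta^2Z_1$. The new energy $Z_2$ therefore lies between $(1-\eta)^3Z$ and $(1+\eta)^2Z$, and
$$|Z_2-Z|\le3\eta Z=Z/K^2.\tag{4}$$

Call the surviving edges of weight $2^j$ *class $j$*, and let $\nu_j$ be the number of vertices they touch. Let $z_j$ be the number of components of $G_{\ge j}$. The touched vertices represent distinct components of $G_{\ge j+B}$, each of which is joined to another in $G_{\ge j}$. Hence $\nu_j\le2(z_{j+B}-z_j)$, and telescoping gives
$$\sum_j\nu_j\le2Bn.\tag{5}$$

**Halving.** Let $R=\lfloor\log_2m_1\rfloor+1$ and $K_1=4\sqrt R\,K$. Process each class separately for $R$ rounds, starting with all its edges active. The active edges of a class always share one weight. A round acts on them as follows.

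1. Pair off parallel edges, and replace each pair by one edge of double weight.
2. Apply Lemma 11, with parameter $K_1$, to the simple graph of unpaired edges. Send the uncovered edges to the output.
3. In each cycle, choose one of the two alternating halves by an independent fair coin. Double its weights and delete the other half.

The doubled edges are the active edges of the next round. Their number is at most half the previous number, so none remains after $R$ rounds. By (5), the output has at most $R\cdot2Bn\cdot K_1\Lambda^{o(1)}=nK\Lambda^{o(1)}$ edges. The expected time is $(m+n)\Lambda^{o(1)}$.

Let $X_i$ be the total energy of all output and active edges after round $i$, so that $X_0=Z_2$ and $X_R=\tilde Z$. A cycle whose edges have weight $w$ changes it by $\pm w\,a_C$. Condition on the past and on the cycles. Then $X_i$ has mean $X_{i-1}$, and Lemma 11, summed over classes, bounds its variance by $X_{i-1}^2/K_1^2$. Hence $\mathbb E\tilde Z=Z_2$ and
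$$\operatorname{Var}\tilde Z\le\big((1+K_1^{-2})^R-1\big)Z_2^2\le Z_2^2/(8K^2).$$
The bias bound is (4). Since $K\ge2$, we also have $Z_2\le\frac54Z$, and so
$$\mathbb E(\tilde Z-Z)^2\le\frac{25Z^2}{128K^2}+\frac{Z^2}{K^4}\le\frac{Z^2}{K^2}.\qquad∎$$

## S2 Proof of Theorem 9

### S2.1 A small sample of histories

Call $g:[0,\infty)^2\to\mathbb C$ *homogeneous* if $g(tp,tp')=t\,g(p,p')$ for all $t\ge0$.

**Lemma 12.** *Let $\psi(p,p')$ be $|p-p'|$ or $(\sqrt p-\sqrt{p'})^2$, let $D=\sum_{h\in\mathcal H_T}\psi(P(h),P'(h))$, and let $0<\eta<1$. In time $\tilde O(NT^2/\eta^2)$, one can compute a random list of $\tilde O(NT/\eta^2)$ pairs $(p_i,p_i')$ such that every fixed homogeneous $g$ with $|g|\le\psi$ satisfies*
$$\mathbb E\Big|\sum_ig(p_i,p_i')-\sum_{h\in\mathcal H_T}g(P(h),P'(h))\Big|^2\le\eta^2D^2.$$

*Proof.* We use the following result of Roditty et al. (2005). Given a graph on at most $n$ vertices with positive edge lengths, one can find deterministically, in near-linear time, a subgraph with $O(n\log n)$ edges that stretches every distance by at most an integer factor $\sigma=O(\log n)$. Such a subgraph is a *spanner*. Among parallel edges only a shortest one need be considered.

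*Particles.* A particle is a tuple $x=(c,u,v,p,p')$ with $\omega=\max(p,p')>0$. With $s$ steps remaining, define
$$G(x)=\sum_{h\in\mathcal H_s}\Pi_c(h)\,g\big(pL_u(h),\,p'L_v(h)\big),$$
and define $W(x)$ in the same way from $\psi$. Thus $|G|\le W$.

We start from $(c_0,q_0,q_0',1,1)$, for which $G$ is the target sum and $W=D$. A step replaces $x$ by the particles
$$\big(c',\,u_{ao},\,v_{ao},\;p\,\theta\,e(u,a)(o),\;p'\theta\,e(v,a)(o)\big),$$
one for each move from $c$, omitting those with $\omega=0$. Homogeneity shows that this preserves the totals of $G$ and $W$. After $T$ steps $G(x)=g(p,p')$, and the surviving pairs form the list.

Put $d(u,v)=\sum_h\Pi_c(h)\,\psi(L_u(h),L_v(h))$. We claim that
$$\psi(p,p')\le W(x),\qquad \omega\,d(u,v)\le4W(x),\qquad W(x)\le2\psi(p,p')+2\omega\,d(u,v).\tag{6}$$
The first inequality holds because $\psi$ is convex and homogeneous, hence subadditive, and both $\Pi_cL_u$ and $\Pi_cL_v$ sum to one. Next, $\sqrt\psi$ is a metric, so $(\sum_h\Pi_c(h)\psi(f(h),f'(h)))^{1/2}$ is a pseudometric on nonnegative functions. In particular $\sqrt d$ is a pseudometric. Suppose by symmetry that $p\ge p'$. The triangle with corners $pL_u$, $pL_v$ and $p'L_v$ has squared sides $\omega d(u,v)$, $\psi(p,p')$ and $W(x)$. The triangle inequality and the first inequality give the other two.

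*One round of resampling.* Fix an integer $K\ge2$, and consider the particles with a given controller state $c$.

1. *Protect* the $4K$ particles with the largest $\psi(p,p')$.
2. Repeat the following $\lceil\log_2K\rceil$ times. Assign the particles independently and uniformly to $32\sigma K$ groups. In each group, regard a particle as an edge $uv$ of length $1/\omega$, and protect the edges of a spanner.
3. Pair the unprotected particles arbitrarily, leaving at most one unpaired. From each pair keep one, chosen by an independent fair coin, and double its $(p,p')$.

Let $Z$ be the total of $W$ over these particles before the round. We show that a particle $x$ with $W(x)>Z/K$ is unprotected with probability at most $1/K$. If $\psi(p,p')>Z/(4K)$, it is protected in step 1, since by (6) the values of $\psi$ sum to at most $Z$. Otherwise (6) gives $\omega d(u,v)>Z/(4K)$.

In that case consider one repetition of step 2. By (6), the sum of $\omega d$ over the *other* particles in the group of $x$ has expectation at most $Z/(8\sigma K)$. With probability at least $1/2$ it is at most $Z/(4\sigma K)$. On this event $x$ belongs to the spanner. If it did not, a path of other particles $f$, of total length at most $\sigma/\omega$, would join $u$ to $v$, and then
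$$\omega\,d(u,v)\le\omega\Big(\sum_f\sqrt{d_f}\Big)^2\le\omega\Big(\sum_f\frac1{\omega_f}\Big)\Big(\sum_f\omega_fd_f\Big)\le\frac Z{4K},$$
a contradiction. The repetitions are independent, so the claimed probability follows.

A pair $\{x,x'\}$ changes the total of $G$ by $\pm(G(x)-G(x'))$. The change in one round therefore has mean zero, and its second moment is at most
$$2\,\mathbb E\sum_{x\text{ unprotected}}W(x)^2\le2\Big(\frac ZK\cdot Z+\frac{Z^2}K\Big)=\frac{4Z^2}K.\tag{7}$$
The same bound holds for the total of $W$, which is the case $g=\psi$.

*All rounds.* At most $m_0=\tilde O(nK)$ particles are protected for each $c$. After every step, apply rounds to each list that is longer than $2m_0+2$. A round removes at least a quarter of such a list. A step creates at most $|\pi|(2m_0+2)$ particles, so $R=\lceil\log_{4/3}|\pi|\rceil+1$ rounds suffice. The total time is $\tilde O(NKT)$, and the final list has length $\tilde O(NK)$.

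Run the rounds for different $c$ in parallel with independent randomness, and let $Y$ be the total of $W$ over all particles. By (7), each round changes the totals of $G$ and $W$ by martingale increments with conditional second moment at most $4Y^2/K$. Hence $\mathbb EY^2\le e^{4RT/K}D^2$ throughout. Since martingale increments are orthogonal, the final mean squared error is at most $(4RT/K)\,e^{4RT/K}D^2$. Taking $K=\lceil12RT/\eta^2\rceil$ makes this at most $\eta^2D^2$. ∎

### S2.2 Total variation and information gain

For $\mathrm{TV}_T$, apply Lemma 12 with $g=\psi=|p-p'|$. For $I_T$, take $\psi=(\sqrt p-\sqrt{p'})^2$. On the segment $p+p'=2$, the ratio $j/\psi$ is continuous and positive, with limit $1/2$ at $p=p'$. By homogeneity it is bounded above and below by positive constants everywhere, so the lemma applies to a constant multiple of $j$, and $D=O(I_T)$. In both cases, taking $\eta$ to be a small constant times $\varepsilon$ and applying Markov's inequality proves part 1.

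### S2.3 The Bayes error

Let $\xi$ be a Cauchy variable of scale $1/2$, so that $\mathbb Ee^{i\xi y}=e^{-|y|/2}$, and put $z=\frac12+i\xi$. Then $\min(p,p')=\mathbb E\,p^z(p')^{1-z}$, where the product is read as zero if $pp'=0$. Consequently
$$\mathrm{err}_r=\tfrac12\,\mathbb E\operatorname{Re}\rho(\xi)^r,\qquad \rho(\xi)=\sum_{h\in\mathcal H_T}P(h)^zP'(h)^{1-z}.$$
Writing $H=\mathrm{Hel}_T$, we have $|\rho|\le1-H$. Moreover $1-\rho(\xi)=\sum_hg_\xi(P(h),P'(h))$ for the homogeneous function
$$g_\xi(p,p')=zp+(1-z)p'-p^z(p')^{1-z}.$$

Take $\psi=(\sqrt p-\sqrt{p'})^2$. At $(p,p')=(e^y,e^{-y})$ we have $\psi=2(\cosh y-1)\ge y^2$ and
$$g_\xi=(\cosh y-1)+2i\xi(\sinh y-y)+(1+2i\xi y-e^{2i\xi y}).$$
Here $|\sinh y-y|\le\cosh y-1$, and the last bracket has modulus at most $2\xi^2y^2$. Thus
$$|g_\xi|\le\big(\tfrac12+|\xi|+2\xi^2\big)\psi\le3(1+\xi^2)\,\psi.$$
Homogeneity extends this to all positive $p,p'$, and it is immediate when $pp'=0$.

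Compute the list of Lemma 12 and set $\hat\rho(\xi)=1-\sum_ig_\xi(p_i,p_i')$. Since $D=2H$, each fixed $\xi$ satisfies $\mathbb E|\hat\rho-\rho|\le6\eta(1+\xi^2)H$. If $H=0$ the estimate is exact, so suppose $H>0$. Whenever $|\hat\rho-\rho|\le H/2$,
$$|\hat\rho^r-\rho^r|\le r(1-H/2)^{r-1}|\hat\rho-\rho|\le2|\hat\rho-\rho|/H.$$
Let $f(\xi)$ be $\operatorname{Re}\hat\rho(\xi)^r$ clipped to $[-1,1]$. In all cases $|f-\operatorname{Re}\rho^r|\le\min\{2,\,4|\hat\rho-\rho|/H\}$. Averaging over the list and an independent $\xi$ gives
$$\mathbb E|f-\operatorname{Re}\rho^r|\le\mathbb E\min\{2,\,24\eta(1+\xi^2)\}=O(\sqrt\eta).$$
The last step splits the Cauchy integral at $|\xi|=\eta^{-1/2}$.

Return half the average of $f$ over $m$ independent values of $\xi$. The expected absolute error is $O(\sqrt\eta+m^{-1/2})$, so suitable $\eta=\Theta(\varepsilon^2)$ and $m=\Theta(\varepsilon^{-2})$ give part 2 by Markov's inequality. Each evaluation of $f$ takes one pass over the list and $O(\log r)$ multiplications, which gives the stated time. ∎

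## S3 Proof of Theorem 10

The $k$-orthogonal vectors problem presents $k$ lists of $m$ vectors in $\{0,1\}^d$, with $d=\lceil\log^2m\rceil$. It asks whether one vector can be chosen from each list so that no coordinate equals $1$ in all of them. Under SETH it has no $O(m^{k-\eta})$ algorithm for any fixed $k\ge2$ and $\eta>0$ (Williams, 2005; Vassilevska Williams, 2018).

Let $k\in\{2,3\}$, and duplicate vectors so that $m=k^l$. Set $O=\{1,\dots,k\}$, $A=\{\mathrm{wait},\mathrm{probe}\}$ and $T=kl+d+1$. Read the first $T-1$ observations as indices $i_1,\dots,i_k$ followed by a word $z\in O^d$. Let $E_j$ be the event that vector $i_j$ of list $j$ vanishes at every coordinate where $z$ equals $j$. The instance has a solution exactly when $\Pr[E_1\cap\dots\cap E_k]>0$ under uniform observations.

An automaton that stores the time, the index $i_j$ and one failure bit decides $E_j$ with $O(mT)$ states. Turn it into an RDP $M_j$ whose rows are all uniform, except under $\mathrm{probe}$ at step $T$. There it emits $1$ if $E_j$ occurred and $2$ otherwise. The same automaton defines a controller $\pi_j$ that probes at step $T$ if $E_j$ occurred and waits in every other situation. These objects have $s=\tilde O(m)$ states and are built in time $\tilde O(m)$.

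In the instances below, disagreeing steps occur only at time $T$ and involve rows with disjoint supports. Hence $b_T=\mathrm{Hel}_T=\mathrm{TV}_T$.

For part 1, take $k=2$, the candidate $M_1$ and the controller $\pi_2$. Let $M'$ have one state, which emits uniformly under $\mathrm{wait}$ and emits $2$ under $\mathrm{probe}$. Then $b_T=\Pr[E_1\cap E_2]$, and no later step is disagreeing. The candidates are $\pi$-equivalent exactly when there is no solution, and any relative approximation of $b_T$ decides this as well.

For part 2, take $k=2$, the candidates $M_1$ and $M_2$, and the uniform policy. Then
$$2b_T=\Pr[E_1]+\Pr[E_2]-2\Pr[E_1\cap E_2].$$
The first two terms are computed exactly in time $\tilde O(m)$ by counting paths, so $b_T$ determines the third.

For part 3, take $k=3$, the candidates $M_1$ and $M_2$, and the controller $\pi_3$. Then
$$b_T=\Pr[E_1\cap E_3]+\Pr[E_2\cap E_3]-2\Pr[E_1\cap E_2\cap E_3].$$
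The first two terms are computed exactly in time $\tilde O(m^2)$ by counting paths in a product of two automata, so again $b_T$ determines the third. In each part, an algorithm with the stated running time would contradict SETH. ∎
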